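# SHARP EFFICIENCY BOUNDS FOR PSEUDO EMPIRICAL LIKELIHOOD IN EQUALLY WEIGHTED STRATIFIED SAMPLES WITH NONRESPONSE

Claude

*Autonomous unpublished manuscript*

Fang, Hong and Shao (2009) handle nonresponse in a variable $Y$ by modeling the imputation cell given $Y$ and replacing the cell probabilities in the empirical likelihood by sample proportions. We determine the largest loss of asymptotic efficiency that this replacement can cause. We assume a correct smooth model, missingness at random with positive response probabilities, equal survey weights, and fixed numbers of strata and cells. When the fitted distribution is normalized within strata, the worst-case efficiency is exactly $4\lambda/(1+\lambda)^2$, where $\lambda$ is the smallest root of explicit polynomials determined by the cell and response probabilities. This is at least $8/9$ if all response probabilities are at least $1/2$. It is also at least $8/9$ in a two-phase study that keeps all cases and, on average, at least as many controls in each stratum, however small the control sampling fraction is. For the population mean, the pseudo empirical likelihood estimator can be asymptotically worse than reweighting within cells, but pseudo likelihood mean imputation never is. Its efficiency has the sharp lower bound $2048/2075$ when all response probabilities are at least $1/2$.

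**1. Introduction.** Suppose that a survey variable $Y$ is missing at random given a fully observed categorical variable $Z$. The usual adjustment treats each category, or cell, separately. To share information between cells, Fang, Hong and Shao (2009), hereafter FHS, combine a parametric model for $Z$ given $Y$ with an unspecified distribution for $Y$. Their profile empirical likelihood contains a nuisance probability for every cell in every stratum. Replacing these probabilities by sample proportions gives the maximum pseudo empirical likelihood estimator (MPELE), from which they also derive imputed values. They prove asymptotic normality, but two questions remain.

1. The replacement is acknowledged to cost some efficiency. How large can the cost be? Can it be bounded from the table of cell sizes and response rates alone, before a model is chosen?
2. The model is introduced in order to improve on the simple within-cell method, and the evidence of improvement is a simulation. Does a correct model guarantee an improvement?

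The closest earlier work concerns two-phase sampling. For the model parameter, the MPELE is the conditional likelihood estimator with estimated selection probabilities [Hsieh, Manski and McFadden (1985), Breslow and Cain (1988)]. Scott and Wild (1997) and Lawless, Kalbfleisch and Wild (1999) developed full maximum likelihood. The information bound and its attainment are treated by Robins, Hsieh and Newey (1995) and Breslow, McNeney and Wellner (2003). The two methods agree when the model has a free multiplicative intercept for each cell in each stratum [Scott and Wild (1997)]. Other models have been compared numerically [Breslow and Holubkov (1997)], and improvements of conditional likelihood have been proposed [Che, Han and Lawless (2022)]. We know of no sharp bound on the loss that holds across models.

We answer both questions for a correct smooth model, equal weights, positive response probabilities and a fixed number of cells. For each table we find all the possible canonical efficiencies of the MPELE. We also show that the answer to the second question, for the population mean, is yes with mean imputation and no without it.

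The proofs represent the MPELE as a least squares estimator with a misspecified covariance operator whose spectrum depends only on the table. This allows us to use the Kantorovich inequality as in the theory of least squares efficiency [Bloomfield and Watson (1975), Knott (1975)], together with the invariance criterion of Kruskal (1968). The imputation bound needs a further inequality for noncommuting operators. Sharpness needs populations having a prescribed table.

Section 2 defines the estimators. Section 3 gives the efficiency of the MPELE, and Section 4 treats imputation. Section 5 evaluates the bounds for the simulation design of FHS. All proofs are in the Appendix.

**2. Pseudo empirical likelihood.** There are $H$ strata and $s\ge2$ cells. In stratum $h$ we have $n_h=nW_h$ independent copies of $(Y,Z,\delta)$, and $Y$ is observed when $\delta=1$. Strata are independent, and $H$, $s$ and the $W_h>0$ are fixed as $n\to\infty$. This is the superpopulation model for stratified simple random sampling with proportional allocation, so every survey weight is $1/n$. We assume
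$$P_h(Z=j\mid Y=y)=f_h(y,j,\beta),\qquad P_h(\delta=1\mid Y,Z=j)=\phi_{hj},$$
where $\beta\in\mathbb R^p$ has true value $\beta_0$ and the distribution $F_h$ of $Y$ is unspecified. Let $\pi_{hj}=P_h(Z=j)$. We call $(\pi_{hj},\phi_{hj})$ the *table*.

Let $\hat\phi_{hj}$ be the observed response rate in cell $(h,j)$, and put $\rho_h(y;\beta,\varphi)=\sum_j\varphi_{hj}f_h(y,j,\beta)$. Inserting the sample cell proportions in equation (3) of FHS shows that their $\hat\beta$ maximizes
$$\sum_{h=1}^H\sum_{i:\delta_{hi}=1}\log\frac{f_h(Y_{hi},Z_{hi},\beta)}{\rho_h(Y_{hi};\beta,\hat\phi)},\tag{1}$$
and that respondent $(h,i)$ receives mass $\hat p_{hi}=1/\{n_h\rho_h(Y_{hi};\hat\beta,\hat\phi)\}$. As in FHS, we take $\hat\beta$ to be a consistent root of the score equation. The total $T_h=\sum_i\hat p_{hi}$ need not be one. We normalize within strata and estimate a moment $E_hu(Y,Z)$ by
$$\hat E_hu=\frac1{T_h}\sum_{i:\delta_{hi}=1}\hat p_{hi}\sum_{j=1}^su(Y_{hi},j)f_h(Y_{hi},j,\hat\beta).\tag{2}$$

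A *parameter* is a continuously differentiable function of $\beta$ and finitely many moments with $E_h\max_ju(Y,j)^2<\infty$. Its MPELE is obtained by substitution. Let $V_P$ be the covariance matrix of the limit distribution of $\sqrt n$ times the estimation error, and let $V_*$ be the semiparametric information bound. We consider parameters with nonsingular $V_*$. The *canonical efficiencies* of a $d$-dimensional parameter are the eigenvalues $e_1\le\cdots\le e_d$ of $V_P^{-1}V_*$. Thus $e_1$ is the lowest efficiency of any linear combination.

For real $Y$, let $\mu_h=E_hY$, $\mu_{hj}=E_h(Y\mid Z=j)$ and $\mu=\sum_hW_h\mu_h$. With negligible sampling fractions, $\mu$ differs from the finite population mean by $o_p(n^{-1/2})$. Let $\hat\mu_h$ and $\hat\mu_{hj}$ be the MPELEs, and define
$$\hat\mu_P=\sum_hW_h\hat\mu_h,\qquad \hat\mu_{\rm pool}=\frac{\sum_hW_hT_h\hat\mu_h}{\sum_hW_hT_h}.$$
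The second estimator, which normalizes across strata, is equation (6) of FHS. The two coincide when $H=1$.

Finally, let $\tilde\mu_{hj}$ be the respondent mean in cell $(h,j)$. The simple estimator and the pseudo likelihood mean imputation estimator of FHS are
$$\hat\mu_S=\frac1n\sum_{h,i}\{\delta_{hi}Y_{hi}+(1-\delta_{hi})\tilde\mu_{hZ_{hi}}\},\qquad
\hat\mu_I=\frac1n\sum_{h,i}\{\delta_{hi}Y_{hi}+(1-\delta_{hi})\hat\mu_{hZ_{hi}}\}.\tag{3}$$
Their asymptotic variances are denoted by $V_S$ and $V_I$. The choice of normalization does not affect $\hat\beta$, $\hat\mu_{hj}$ or $\hat\mu_I$.

**3. Efficiency of the MPELE.** For each stratum define
$$\chi_h(x)=\sum_{j=1}^s\pi_{hj}\phi_{hj}\prod_{k\ne j}(\phi_{hk}-x).\tag{4}$$
Its $s-1$ roots are real and interlace the ordered response probabilities of the stratum. Let $K=H(s-1)$, let $\lambda_1\le\cdots\le\lambda_K$ be the roots from all strata with multiplicity, and set $\lambda_i=1$ for $i>K$. Write
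$$\lambda=\lambda_1,\qquad \varepsilon=\min_{h,j}\phi_{hj},\qquad e(x)=\frac{4x}{(1+x)^2}.$$
Then $\lambda\ge\varepsilon$. In Theorems 1 and 2, $Y$ may be a vector.

THEOREM 1. *Assume the setting of Section 2 and conditions (i)–(iii) in the Appendix.*

(a) *The canonical efficiencies of every parameter satisfy*
$$e(\lambda_i)\le e_i\le1,\qquad i=1,\ldots,d.\tag{5}$$

(b) *For every table, every $d$ and every nondecreasing sequence satisfying (5), there is a multinomial logit model with offsets, and a population with that table, for which $\beta\in\mathbb R^d$ has exactly these canonical efficiencies.*

The worst-case efficiency for a given table is therefore $e(\lambda)$. FHS mention an agency rule requiring a majority of respondents in each cell. Its population version, $\varepsilon\ge1/2$, guarantees efficiency at least $8/9$.

The root $\lambda$ can be much larger than $\varepsilon$. For $s=2$, the root of (4) is $\phi_{h1}\phi_{h2}/(\pi_{h1}\phi_{h1}+\pi_{h2}\phi_{h2})$. If $\phi_{h1}=1$, this is at least $\pi_{h2}\phi_{h2}/(\pi_{h1}+\pi_{h2}\phi_{h2})$. Reading $Z$ as disease status gives the following result.

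COROLLARY 1. *Under the conditions of Theorem 1, let $s=2$, and suppose that $\phi_{h1}=1$ and $\pi_{h2}\phi_{h2}\ge c\,\pi_{h1}$ for all $h$ and some $c>0$. Then $\lambda\ge c/(c+1)$, and every canonical efficiency is at least $1-(2c+1)^{-2}$.*

Thus, with all cases and Bernoulli sampling of controls from a cohort, the Breslow–Cain estimator has efficiency at least $8/9$ with one control per case in each stratum, and at least $24/25$ with two. The link function, the covariate distribution and the rarity of the disease play no role.

REMARK 1. Under disproportionate allocation, keep $W_h=n_h/n$. The survey weights then multiply the $h$th term of (1) by a constant $\omega_h>0$, which we scale so that $\max_h\omega_h=1$. The exact worst-case efficiency becomes $e(\min_h\omega_h\lambda^{(h)})$, where $\lambda^{(h)}$ is the smallest root of $\chi_h$.

The next result counts the directions in which a given model loses efficiency. Let $1_h$ be the indicator of stratum $h$ and let $\dot\ell=\partial\log f_h(Y,Z,\beta_0)/\partial\beta$. Let $\mathcal S$ be the span of the functions $1_h[1\{Z=j\}-f_h(Y,j,\beta_0)]$, which are the scores of stratum-specific multiplicative intercepts.

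THEOREM 2. *In addition to the conditions of Theorem 1, suppose that in each stratum the $s$ functions $f_h(\cdot,j,\beta_0)$ are positive and linearly independent in $L^2(F_h)$, and at most one $\phi_{hj}$ equals one. Let $K_0$ be the dimension of the intersection of $\mathcal S$ with the span of the components of $\dot\ell$. Then the largest number of canonical efficiencies below one, over all parameters, is $K-K_0$. In particular, the MPELE is efficient for all parameters if and only if that span contains $\mathcal S$, which requires $p\ge H(s-1)$.*

Under these conditions, the known sufficient condition for efficiency is therefore necessary at the level of scores. We now turn to the mean.

THEOREM 3. *Fix a table. Over all models and populations with that table satisfying (i)–(iv), the infimum of the efficiency for estimating $\mu$ is*

(a) *$e(\varepsilon)$ for $\hat\mu_S$;*

(b) *$e(\lambda)$ for $\hat\mu_P$;*

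(c) *zero for $\hat\mu_{\rm pool}$, provided that $H\ge2$ and $\phi_{hj}$ varies with $j$ in some stratum.*

*Moreover, for each $\varepsilon\in(0,1)$ there is a table with $H=1$, $s=3$ and smallest response probability $\varepsilon$ for which $\sup V_P/V_S=1/e(\varepsilon)$.*

The last assertion shows that a correct model can make the estimator of the mean worse, and by (b) the stated factor is the largest possible. Part (c) is the reason for normalizing within strata. Pooling replaces the known $W_h$ by random quantities, which is costly when the stratum means are far apart.

**4. Imputation.** Mean imputation has neither of these defects. Define
$$L=\varepsilon(1-\varepsilon)^2(1-\lambda)^2\max_{0\le t\le1}\frac{t(1-t)^3}{\{\lambda t+\varepsilon(1-t)\}^2}.\tag{6}$$
Since $\lambda\ge\varepsilon$ and $\max_t t(1-t)^3=27/256$,
$$L\le\frac{27(1-\varepsilon)^4}{256\,\varepsilon},\tag{7}$$
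with equality when $\lambda=\varepsilon$.

THEOREM 4. *Assume the setting of Section 2 and conditions (i)–(iv).*

(a) *$V_I\le V_S$. Also, the asymptotic variance of each $\hat\mu_{hj}$ is at most that of $\tilde\mu_{hj}$.*

(b) *$V_I\le(1+L)V_*$.*

(c) *Fix a table in which one stratum attains both $\varepsilon$ and $\lambda$, as always happens when $H=1$. Then the supremum of $V_I/V_*$ over all models and populations with that table is $1+L$.*

When $\varepsilon\ge1/2$, the efficiency of $\hat\mu_I$ is at least $2048/2075\approx0.987$. The table with all $\phi_{hj}=1/2$ shows that this cannot be improved. In that range, no regular estimator can reduce the asymptotic variance of the imputed mean by more than about 1.3%.

**5. Numerical results.** The simulation of FHS uses proportional allocation and a proportional-odds model with $H=4$, $s=5$ and $p=1$. The response probabilities are $1/\{1+\exp(0.1-\gamma j)\}$. The following table gives our efficiency guarantees, rounded down. Its last row is taken from Table 2 of FHS.

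| $\gamma$ | 0.7 | 0.5 | 0.3 | 0.1 | −0.1 |
|---|---|---|---|---|---|
| $\varepsilon$ | 0.646 | 0.599 | 0.550 | 0.500 | 0.354 |
| Guarantee $e(\varepsilon)$ for $\hat\mu_S$ and $\hat\mu_P$ | 0.953 | 0.936 | 0.915 | 0.888 | 0.772 |
| Guarantee for $\hat\mu_I$ from (7) | 0.997 | 0.995 | 0.992 | 0.986 | 0.950 |
| Simulated MSE ratio of $\hat\mu_I$ to $\hat\mu_S$ | 0.970 | 0.973 | 0.967 | 0.951 | 0.938 |

Theorems 3 and 4 give $e(\varepsilon)\le V_I/V_S\le1$, and all five simulated ratios lie in this interval. FHS found only small gains for the overall mean. The guarantees for $\hat\mu_I$ show that, asymptotically, the full empirical likelihood could add little to them.

Our results do not cover random imputation, unequal probabilities within strata, or a growing number of cells. They also require a correct model. Lumley (2017) shows how slight misspecification can reverse efficiency comparisons in two-phase samples.

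## APPENDIX

We write $E=\sum_hW_hE_h$, regard $h$ as a coordinate of the observation, and let $\mathbb P_n$ denote the sample average. We abbreviate $\phi=\phi_{hZ}$ and $\rho=E(\phi\mid h,Y)$.

REGULARITY CONDITIONS.

(i) All $\pi_{hj}$ and $\phi_{hj}$ are positive, and $\varepsilon<1$. All tables in the paper are assumed to satisfy this condition.

(ii) Near $\beta_0$, the set where $f_h>0$ does not depend on $\beta$. On this set $f_h$ is twice continuously differentiable in $\beta$, and $\|\partial_\beta\log f_h\|^2+\|\partial^2_\beta\log f_h\|\le G(y)$ with $EG(Y)<\infty$.

(iii) $E\dot\ell\dot\ell^\top$ is positive definite.

(iv) For results about means, $Y$ is real, $EY^2<\infty$ and $E(Y-\mu_h)^2>0$.

NOTATION. Let $\mathcal H$ be the space of square integrable functions of $(h,Y,Z)$ with mean zero in each stratum, with inner product $\langle u,v\rangle=Euv$. Put $\Pi v=E(v\mid h,Z)$ and $\mathcal C=\Pi\mathcal H$, a space of dimension $K$. The complete-data tangent space is the closed subspace
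$$\mathcal T=\{b(h,Y)+x^\top\dot\ell:\ b\in\mathcal H,\ x\in\mathbb R^p\}.$$
Let $Q$ be the orthogonal projection onto $\mathcal T$.

Each scalar parameter has a gradient $\psi\in\mathcal T$. For $a^\top\beta$ it is defined by $\langle\psi,b+x^\top\dot\ell\rangle=a^\top x$. For $E_hu$ it is $Q\{1_h(u-E_hu)/W_h\}$. Other gradients follow from the chain rule.

With $\bar v=E_h(\phi v)/E_h\phi$ in stratum $h$, define on $\mathcal H$
$$Sv=\delta v+(1-\delta)\Pi v,\qquad A=\Pi+\phi(I-\Pi),\qquad Dv=\phi(v-\bar v),\qquad M=A^{-1}D.$$
We use a second inner product,
$$[u,v]=E(Su\,Sv)=\langle u,Av\rangle.$$
On $\mathcal T$, let $J=QAQ$ and $B=QDQ$.

The operator $S$ maps complete-data scores to observed-data scores. Scores for the response probabilities have the form $(\delta-\phi)a(h,Z)$ and are orthogonal to its range. Since $J\ge\varepsilon I$, the information operator formula [van der Vaart (1998), Section 25.5] gives the efficient influence function $SJ^{-1}\psi$ and
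$$V_*=\langle\psi,J^{-1}\psi\rangle=\sup_{0\ne k\in\mathcal T}\frac{\langle\psi,k\rangle^2}{[k,k]}.\tag{8}$$

LEMMA A.1. *The operators $A$ and $D$ are self-adjoint and preserve $\mathcal C$ and $\mathcal C^\perp$. On $\mathcal C^\perp$, $A=D=\phi$ and $M=I$. On $\mathcal C$, $A=I$, and $M=D$ has an orthonormal eigenbasis $m_1,\ldots,m_K$ with eigenvalues $\lambda_1,\ldots,\lambda_K$. The roots of each $\chi_h$ interlace the $\phi_{hj}$, and $\varepsilon\le\lambda<1$.*

PROOF. We have $\langle u,Dv\rangle=E\phi(u-\bar u)(v-\bar v)$, and $\bar v=0$ on $\mathcal C^\perp$. This gives everything except the assertions about the eigenvalues.

For these we use the usual calculation for a rank-one modification [Golub (1973)]. Fix a stratum and suppress $h$. On all functions of $Z$, the formula for $D$ has matrix $\operatorname{diag}(\phi_j)-(\phi_j\pi_k\phi_k)_{jk}/E\phi$. Its characteristic polynomial is
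$$\prod_k(\phi_k-x)\Big\{1-\frac1{E\phi}\sum_j\frac{\pi_j\phi_j^2}{\phi_j-x}\Big\}=-\frac{x\chi(x)}{E\phi}.$$
The zero eigenvalue belongs to the constants, so the roots of $\chi$ are the eigenvalues on centered functions.

For distinct ordered $\phi_j$, the values $\chi(\phi_j)$ alternate in sign. This proves interlacing, and ties follow by continuity. If the smallest $\phi_j$ is tied, it is a root. Otherwise $\sum_j\pi_j\phi_j/(\phi_j-x)$ vanishes strictly between the two smallest values. Hence $\lambda<1$. □

It follows that $\varepsilon I\le B\le J\le I$, and that $M$ is self-adjoint for $[\cdot,\cdot]$, with $[u,Mv]=\langle u,Dv\rangle$.

LEMMA A.2. *Under (i)–(iii), the MPELE of a scalar parameter $\theta$ with gradient $\psi$ satisfies*
$$\hat\theta-\theta=\mathbb P_nSMv+o_p(n^{-1/2}),\qquad v=B^{-1}\psi.\tag{9}$$
*Consequently $V_P=[Mv,Mv]$, and*
$$\mathcal E(\psi):=V_P-V_*=\min_{k\in\mathcal T}[Mv-k,Mv-k],\tag{10}$$
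*with the minimum attained at $k=J^{-1}\psi$.*

PROOF. Let $\eta=\hat\phi-\phi=O_p(n^{-1/2})$, regarded as a function of $(h,Z)$ and held fixed under $E$. For square integrable $w$, put $\mathbb Z_n(w)=\mathbb P_n\{\delta(w-\Pi w)+\phi\Pi w\}$. The definition of $\hat\phi$ gives $E(w\eta)=\mathbb P_n(\delta-\phi)\Pi w+o_p(n^{-1/2})$. Therefore
$$\mathbb P_n\delta w-E(w\eta)=\mathbb Z_n(w)+o_p(n^{-1/2}).\tag{11}$$

**Step 1.** Expand $\hat\beta$. Let $\sigma(\beta,\varphi)=\partial_\beta\log(f_h/\rho_h)$. At the true values, $\sigma=\dot\ell-E(\phi\dot\ell\mid h,Y)/\rho$ and $E(\phi\sigma\mid h,Y)=0$. Hence
$$\Gamma:=E\phi\sigma\dot\ell^\top=E\phi\sigma\sigma^\top\ge\varepsilon E\dot\ell\dot\ell^\top>0.$$
Differentiate the identity $\sum_j\varphi_{hj}f_h(y,j,\beta)\sigma(y,j;\beta,\varphi)=0$. This shows that the expected derivative of $\delta\sigma$ is $-\Gamma$ with respect to $\beta$, and is $-E\sigma\eta$ with respect to $\varphi$ in direction $\eta$.

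Near the true values these derivatives are continuous and bounded by a multiple of $1+G$, so their sample averages converge uniformly. A consistent root of $\mathbb P_n\delta\sigma(\beta,\hat\phi)=0$ therefore exists with probability tending to one. For any such root, Taylor's theorem and (11) give
$$\hat\beta-\beta_0=\mathbb Z_n(\Gamma^{-1}\sigma)+o_p(n^{-1/2}).\tag{12}$$

**Step 2.** Expand the moments. Let $u$ vanish outside stratum $h$, and put
$$b_0=E(u\mid h,Y)/\rho,\qquad a=E\{(u-\phi b_0)\dot\ell\}.$$
The first derivatives of $\sum_ju(y,j)f_h(y,j,\beta)/\rho_h(y;\beta,\varphi)$ are bounded by a multiple of the integrable function $(1+G^{1/2})\max_j|u(y,j)|$. Since $E(\delta\mid h,Y)=\rho$, Taylor's theorem gives
$$\begin{aligned}W_hT_h\hat E_hu&=\mathbb P_n\delta b_0-E(b_0\eta)+a^\top(\hat\beta-\beta_0)+o_p(n^{-1/2})\\&=\mathbb Z_n(b_0+a^\top\Gamma^{-1}\sigma)+o_p(n^{-1/2}).\end{aligned}\tag{13}$$
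Taking $u=1_h$ shows that $T_h=1+O_p(n^{-1/2})$. Because (2) reproduces constants, we may assume $E_hu=0$, and then $T_h$ can be dropped from (13).

**Step 3.** Identify the influence function. For both $a^\top\beta$ and $W_hE_hu$, the error is $\mathbb Z_n(w)+o_p(n^{-1/2})$ with $w=b_0+a^\top\Gamma^{-1}\sigma$, where $b_0=0$ in the first case. In every stratum, $E_h\phi w=0$. For $k=b+x^\top\dot\ell\in\mathcal T$,
$$E\phi wk=E\phi b_0k+a^\top x=\langle\psi,k\rangle.$$
Put $v=w-E_hw\in\mathcal T$. Then $Dv=\phi w$, so $Bv=\psi$. Also $Mv=w-\Pi w+\phi\Pi w$, so $\mathbb Z_n(w)=\mathbb P_nSMv$. The delta method extends (9) to all parameters.

Finally, $[Mv,k]=\langle\psi,k\rangle=[J^{-1}\psi,k]$ for all $k\in\mathcal T$. Thus $J^{-1}\psi$ is the $[\cdot,\cdot]$-projection of $Mv$ onto $\mathcal T$, which proves (10). □

PROOF OF THEOREM 1 AND REMARK 1.

**Step 1.** Prove (5). The upper bound follows from (10). Suppose that $v=B^{-1}\psi$ is orthogonal to all $m_l$ with $l<i$ and $l\le K$. On that invariant subspace the spectrum of $M$ lies in $[\lambda_i,1]$, so
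$$[Mv,Mv]+\lambda_i[v,v]\le(1+\lambda_i)[Mv,v].\tag{14}$$
The arithmetic–geometric mean inequality gives $e(\lambda_i)[Mv,Mv][v,v]\le[Mv,v]^2$. Taking $k=v$ in (8) yields $V_*\ge e(\lambda_i)V_P$.

For linear combinations of a $d$-dimensional parameter, the orthogonality requirement imposes at most $i-1$ linear constraints. The Courant–Fischer theorem now gives $e_i\ge e(\lambda_i)$.

**Step 2.** Prove (b). In each stratum let $Y$ be uniform on $[0,1]$ and independent of $Z$. Choose bounded, centered, orthonormal functions $\xi_1(Y),\ldots,\xi_d(Y)$. Choose $\zeta(h,Z)$ with $E_h\phi\zeta=0$ for all $h$ and $E\phi\zeta^2=1$. For $t_i\in[0,1]$, with $t_i=0$ and $m_i=0$ when $i>K$, set
$$v_i=\sqrt{t_i}\,m_i+\sqrt{1-t_i}\,\xi_i\zeta,\qquad f_h(y,j,\beta)\propto\pi_{hj}\exp\Big\{\sum_i\beta_iv_i(h,y,j)\Big\},\qquad\beta_0=0.$$
The scores $v_i-E(v_i\mid h,Y)$ are orthogonal and nonzero, so (ii) and (iii) hold.

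The space $\mathcal T$ is spanned by the $v_i$ and the centered functions $b(h,Y)$. Both $b$ and $\xi_i\zeta$ lie in $\mathcal C^\perp$, and $[b,\xi_i\zeta]=0$. Hence, for $r=0,1,2$,
$$[b,M^rv_i]=0,\qquad [v_l,M^rv_i]=1\{l=i\}(1-t_i+\lambda_i^rt_i).$$
For the gradient $\psi_i$ of $\beta_i$, this gives $J^{-1}\psi_i=v_i$ and $B^{-1}\psi_i=v_i/(1-t_i+\lambda_it_i)$. So $V_*$ is the identity and $V_P$ is diagonal, with efficiencies
$$\frac{(1-t_i+\lambda_it_i)^2}{1-t_i+\lambda_i^2t_i}.$$
This ratio is $1$ at $t_i=0$ and $e(\lambda_i)$ at $t_i=1/(1+\lambda_i)$. Continuity proves (b).

**Step 3.** Prove Remark 1. With weights, $\Gamma$ becomes $E\omega\phi\sigma\sigma^\top$, and $\sigma$ is replaced by $\omega\sigma$ in (12) and (13). Step 3 of Lemma A.2 applies with $v=(w-E_hw)/\omega$. It gives (9) with $M$ and $D$ replaced by $\omega M$ and $\omega D$.

The spectrum of $\omega M$ lies in $[\min_h\omega_h\lambda^{(h)},1]$, so Step 1 gives the bound. For attainment, use Step 2 with $d=1$, with $m_1\in\mathcal C$ an eigenfunction for the lower endpoint, and with $\zeta$ supported on a stratum where $\omega_h=1$. □

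PROOF OF THEOREM 2. If $m\in\mathcal C$ is orthogonal to $\Pi\mathcal T$, then $E(m\mid h,Y)=0$, and linear independence gives $m=0$. Thus $\Pi\mathcal T=\mathcal C$. The nonzero terms of $\chi_h(1)$ have a common sign, and there is at least one such term. Hence $I-M$ is invertible on $\mathcal C$. It vanishes on $\mathcal C^\perp$, so $N=(I-M)B^{-1}$ maps $\mathcal T$ onto $\mathcal C$.

Gradients of parameters form a dense subspace of $\mathcal T$, because they include the projections of all bounded elements of $\mathcal H$. Since $\mathcal C$ is finite dimensional, $N$ maps this subspace onto $\mathcal C$ as well.

By (10), $\mathcal E(\psi)=0$ if and only if $N\psi\in\mathcal T$. The largest rank of $V_P-V_*$ is therefore $K-\dim(\mathcal C\cap\mathcal T)$. By positivity of $f_h$, the map $m\mapsto m-E(m\mid h,Y)$ is a bijection from $\mathcal C$ to $\mathcal S$. Moreover, $m\in\mathcal T$ exactly when its image is a linear combination of the components of $\dot\ell$. Thus $\dim(\mathcal C\cap\mathcal T)=K_0$. □

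The last identity in the next lemma is an analogue of the variance decomposition of Wang and Robins (1998) for parametric imputation.

LEMMA A.3. *Assume (i)–(iv), and let $g=Y-\mu_h$ be the gradient of $\mu$. The influence functions of $\hat\mu_S$ and $\hat\mu_I$ are $SA^{-1}g$ and $S\{g+MB^{-1}(I-J)g\}$. Hence*
$$V_S=\langle g,A^{-1}g\rangle,\qquad V_I=V_*+\mathcal E((I-J)g).\tag{15}$$

PROOF. Let $\psi_{hj}=1_h1\{Z=j\}(Y-\mu_{hj})/(W_h\pi_{hj})\in\mathcal C^\perp$. The influence function of $\tilde\mu_{hj}$ is $\delta\psi_{hj}/\phi=SA^{-1}\psi_{hj}$. By (9), that of $\hat\mu_{hj}$ is $SMB^{-1}Q\psi_{hj}$.

Up to $o_p(n^{-1/2})$, the error of either estimator in (3) is $\mathbb P_nSg$ plus the sum of its cell mean errors with weights $W_h\pi_{hj}(1-\phi_{hj})$. The corresponding weighted sum of the $\psi_{hj}$ is $(I-A)g$. This gives both influence functions.

With $\psi=(I-J)g$, we have
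$$g+MB^{-1}\psi=J^{-1}g+(MB^{-1}\psi-J^{-1}\psi).$$
The last term is $[\cdot,\cdot]$-orthogonal to $\mathcal T$ by Lemma A.2, and (15) follows. □

PROOF OF THEOREM 3.

**Step 1.** Prove the lower bounds. For $\hat\mu_P$, use Theorem 1. Since $\varepsilon I\le A\le I$,
$$\langle g,Ag\rangle+\varepsilon V_S\le(1+\varepsilon)\langle g,g\rangle.$$
Hence $e(\varepsilon)V_S\le\langle g,g\rangle^2/\langle g,Ag\rangle\le V_*$, by (8).

**Step 2.** Embed finite examples in the model. Suppose that in each stratum we are given a law of $(X,Z)$, where $X$ takes finitely many values. Suppose also that, for some $j_0$, $0<P(Z=j_0\mid h,X)<1$ with positive probability.

Let $U$ be uniform on $[-1,1]$ and independent of $(h,X,Z)$, and set $Y=X+\kappa U$. For small $\kappa>0$, $Y$ determines $(X,U)$. Define
$$f_h(Y,j,\beta)\propto P_h(Z=j\mid X)\exp(\beta U1\{j=j_0\}),\qquad\beta_0=0.$$
Conditions (ii)–(iv) hold. The score has a factor $U$, so it is orthogonal to every function of $(h,X,Z)$. On such functions in $\mathcal H$, $Q$ is therefore $E(\cdot\mid h,X)$.

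In the coordinates $(h,X,U,Z)$, none of the operators depends on $\kappa$. As $\kappa\to0$, the variances $V_*,V_S,V_P,V_I$ thus converge to the corresponding quadratic forms at $g=X-E_hX$. In Steps 3 and 4 we compute these limits.

**Step 3.** Construct extremal populations for a given table. Fix a stratum with smallest response probability $\varepsilon'<1$ and smallest root $\lambda'$. Put $X=0$ in the other strata. Suppress $h$ and order the cells so that $\phi_1\le\cdots\le\phi_s$.

If $\phi_1<\phi_2$, let $m(j)=\phi_j/(\phi_j-\lambda')$. Otherwise let $m=(-1/\pi_1,1/\pi_2,0,\ldots,0)$. In both cases, after extending $m$ by zero to the other strata,
$$m\in\mathcal C,\qquad Dm=\lambda'm,\qquad m(1)<0<m(2),\qquad m(j)\ge0\quad(j\ge2).$$

Fix $t\in(0,1)$ and define
$$\nu_j=\frac{\pi_j(1-t)m(j)}{tm(j)-m(1)},\qquad j\ge2.$$
Since $m$ is centered, $\sum_{j\ge2}\nu_j\le(1-t)\pi_1$. For $j\ge2$, give $(X,Z)$ mass $\pi_j$ at $(m(j),j)$ and mass $\nu_j$ at $(m(j),1)$. Put the remaining mass at $(m(1)/t,1)$. This law has the prescribed cell probabilities and satisfies Step 2 with $j_0=1$.

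The choice of $\nu_j$ gives $E\{m(Z)\mid X\}=tX$, so $X$ is centered. Because $X=m(Z)$ outside cell 1, it follows that $\Pi X=m$ and that $X-m$ is supported on cell 1. Rescale so that $\langle X,X\rangle=1$. Then $\langle m,m\rangle=\langle m,X\rangle=t$, and
$$AX=m+\varepsilon'(X-m),\qquad DX=\lambda'm+\varepsilon'(X-m),\qquad MX=\lambda'm+(X-m).$$
Applying $Q$ gives $JX=xX$ and $BX=yX$, where
$$x=t+\varepsilon'(1-t),\qquad y=\lambda't+\varepsilon'(1-t).$$
Therefore $V_*=1/x$, $V_S=t+(1-t)/\varepsilon'$ and $V_P=\{\lambda'^2t+\varepsilon'(1-t)\}/y^2$. With (15), we obtain
$$\frac{V_P}{V_*}-1=\frac{(1-\lambda')^2\varepsilon't(1-t)}{y^2},\qquad \frac{V_I}{V_*}-1=(1-x)^2\Big(\frac{V_P}{V_*}-1\Big).\tag{16}$$

For (a), take a stratum with $\varepsilon'=\varepsilon$ and set $t=1/2$. Then $V_*/V_S=e(\varepsilon)$. For (b), take a stratum with $\lambda'=\lambda$ and choose $t$ so that $\lambda t=\varepsilon'(1-t)$. Then $V_*/V_P=e(\lambda)$.

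**Step 4.** Prove the last assertion. Let $X=\pm1$ with equal probability. Let $Z=X$ with probability $t=1/(1+\varepsilon)$, independently of $X$, and let $Z=0$ otherwise. Set $\phi_{\pm1}=\varepsilon$ and $\phi_0=1$.

Then $\Pi X=Z$, $AX=X$ and $DX=MX=\varepsilon Z+(X-Z)$. Hence $BX=2\varepsilon X/(1+\varepsilon)$ and $[MX,MX]=\varepsilon$. It follows that $V_S=V_*=1$ and $V_P=1/e(\varepsilon)$. The matching upper bound follows from (b) and $V_S\ge V_*$.

**Step 5.** Prove (c). In each stratum let $X_0=\pm1$ with equal probability, and let
$$P_h(Z=j\mid X_0)=\pi_{hj}\{1+X_0(\phi_{hj}-E_h\phi)\}>0.$$
Then $\rho=E_h\phi+X_0\operatorname{Var}_h(\phi)$. Choose $h_0$ with $\operatorname{Var}_{h_0}(\phi)>0$. Apply Step 2 to $X=X_0+c1_{h_0}$, with $\kappa$ fixed. Neither $V_*$ nor $V_P$ depends on $c$, whereas
$$\hat\mu_{\rm pool}-\hat\mu_P=\sum_h(\mu_h-\mu)W_h(T_h-1)+o_p(n^{-1/2}).$$

In (13) with $u=1_h$, the factor $U$ in the score makes $a=0$. So $W_h(T_h-1)$ has influence function
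$$1_h\{\delta(\rho^{-1}-\Pi\rho^{-1})+\phi\Pi\rho^{-1}-1\}.$$
These terms involve independent strata. The one for $h_0$ has variance at least $E1_{h_0}\phi(\rho^{-1}-\Pi\rho^{-1})^2>0$, which does not depend on $c$. Since $\mu_{h_0}-\mu=c(1-W_{h_0})$, the asymptotic variance of $\hat\mu_{\rm pool}$ tends to infinity with $c$. □

PROOF OF THEOREM 4.

**Step 1.** Prove (a). Let $\psi_0\in\mathcal C^\perp$, $z=A^{-1}\psi_0$ and $v=B^{-1}Q\psi_0$. Since $Mz=z$ and $0\le M\le I$,
$$[Mv,Mv]\le[Mv,v]=\langle\psi_0,v\rangle=[z,v]=[z,Mv].$$
The Cauchy–Schwarz inequality gives $[Mv,Mv]\le[z,z]$. With $\psi_0=\psi_{hj}$, this is the assertion about cell means.

Now take $\psi_0=(I-A)g$. By Lemma A.3, $V_S=[g+z,g+z]$ and $V_I=[g+Mv,g+Mv]$. Because $g\in\mathcal T$, both $[g,z]$ and $[g,Mv]$ equal $\langle g,\psi_0\rangle$. Hence
$$V_S-V_I=[z,z]-[Mv,Mv]\ge0.$$

**Step 2.** Reduce (b) to an operator inequality. Put $R=J^{1/2}B^{-1}J^{1/2}$ and $q(r)=(r-1)(1-\lambda r)$. Inequality (14) with $i=1$ gives
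$$\mathcal E(\psi)\le\langle\psi,\{(1+\lambda)B^{-1}-\lambda B^{-1}JB^{-1}-J^{-1}\}\psi\rangle=\langle J^{-1/2}\psi,q(R)J^{-1/2}\psi\rangle.$$
By (8) and (15), it suffices to show that
$$(I-J)q(R)(I-J)\le L\,I.\tag{17}$$

Let $\alpha$ be the affine function with $\alpha(\varepsilon)=\varepsilon$ and $\alpha(1)=\lambda$. Since $\alpha(x)\le x$ on $[\varepsilon,1]$, Lemma A.1 gives $D\ge\alpha(A)$. As $\alpha$ is affine, $B\ge\alpha(J)\ge\varepsilon I$. Inversion reverses the operator order, so
$$R\le r(J),\qquad r(x)=x/\alpha(x).\tag{18}$$
The function $\alpha$ has positive intercept and nonnegative slope. Thus $r$ is concave with $r'>0$, and it maps $[\varepsilon,1]$ onto $[1,1/\lambda]$.

**Step 3.** Prove (17). The operators $R$ and $J$ need not commute, so we replace $q$ by a tangent line. Substituting $x=t+\varepsilon(1-t)$ in (6) shows that
$$L=\max_{\varepsilon\le x\le1}(1-x)^2q(r(x)).$$
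The function being maximized vanishes at the endpoints and is positive between them. At a maximizer $x_0$,
$$(1-x_0)\,q'(r(x_0))\,r'(x_0)=2q(r(x_0))>0.$$
Hence the tangent line $\tau$ to $q$ at $r(x_0)$ is increasing. By concavity, $q\le\tau$ on the real line. Together with (18), this gives
$$q(R)\le\tau(R)\le\tau(r(J)).$$

On $(\varepsilon,1)$ the function $\tau\circ r$ is concave, and it is positive because it dominates $q\circ r$. Therefore $(1-x)^2\tau(r(x))$ is log-concave there. It has value $L$ and derivative zero at $x_0$, so it is at most $L$ on $[\varepsilon,1]$. This interval contains the spectrum of $J$, and hence
$$(I-J)q(R)(I-J)\le(I-J)^2\tau(r(J))\le L\,I.$$
This proves (b).

**Step 4.** Prove (c). Use Step 3 of the proof of Theorem 3 in a stratum with $\varepsilon'=\varepsilon$ and $\lambda'=\lambda$, and let $t$ be a maximizer in (6). Since $1-x=(1-\varepsilon)(1-t)$, equation (16) shows that $V_I/V_*\to1+L$ as $\kappa\to0$. □
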